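# The Budget as Memory: Exact Limits of Algorithm Unrolling for Online Optimization with Budget Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

An unrolled optimizer for online optimization with budget constraints computes its Lagrangian multiplier from the remaining budget, the current context and the time. Whatever it learns about an ongoing episode must therefore be stored in the budget that it is spending. We determine what this costs. Consider $N$ steps, $M$ budgets, and contexts drawn from an unknown distribution whose dual function grows quadratically. With $S$ memory states in addition to the budget, the minimax regret is

$$\Theta\big(\log N+N^{1/3}S^{-2/(3M)}\big).$$

The unrolled architecture is the case $S=1$. Its regret is $\Omega(N^{1/3})$ for every model when requests are indivisible, and for every model with a bounded Lipschitz constant in weighted fair allocation. For one resource, unit requests and a uniform prior on the optimal price, we also find the exact leading constant. It is attained by a cubic price curve whose width follows a cycloid in time, and every asymptotically optimal policy must spread its spending over the same cycloid.

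## 1 Introduction

In online optimization with budget constraints (OOBC), an agent serves a sequence of requests from a stock of resources that it may never overdraw. Cloud provisioning, advertising and revenue management all have this form. Most algorithms attach a price, or Lagrangian multiplier, to each resource and then optimize each step separately. They differ in how they choose the price.

Dual mirror descent raises the price after overspending and lowers it after underspending. Its regret over $N$ steps is $O(\sqrt N)$ (Balseiro, Lu, and Mirrokni 2020). Algorithms that keep the past contexts and repeatedly re-solve an empirical problem reach essentially logarithmic regret under curvature conditions (Li and Ye 2022; Bray 2025).

Yang and Ren (2023) proposed to learn the price rule. Their architecture, LAAU, unrolls the decision pipeline and uses a machine learning (ML) model to map the remaining budget, the current context and the time to a price. They bound the gap between the trained model and the best model in its class. They also suggest that, with enough capacity, the best model is close to the best online policy. This second gap is left unanalyzed, and more training data cannot reduce it.

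The gap arises when contexts within an episode are correlated. If some episodes have high demand and others low demand, the agent must discover which kind it is facing and remember the answer. The only quantity that LAAU passes between steps is the remaining budget, so it can remember only by departing from even spending. The same is true of any bid-price table indexed by inventory and time.

**Contribution.** We characterize the best performance of such policies, and the value of each bit of memory added to them.

- We give a price rule with $S$ memory states and regret $O(\log N+N^{1/3}S^{-2/(3M)})$. It needs only boundedness and quadratic growth of the dual function (Theorem 5.1).
- We prove a matching lower bound for all $M$ and $S$, against arbitrary randomized policies. We also prove a version for Lipschitz models in the strongly convex fairness problem used to evaluate LAAU (Theorem 5.2).
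- For one resource and unit requests, we compute the optimal regret up to a factor $1+o(1)$ and give an asymptotically optimal model in closed form. We show that all asymptotically optimal models have the same limiting spending pattern (Theorem 5.3).

## 2 Related Works

**Constrained online optimization.** The closest upper bound is due to Gao et al. (2025). For online linear programs with quadratic dual growth, they obtain $O(N^{1/3})$ regret by running separate learning and decision procedures. Later first-order methods, and those under stronger conditions, reach polylogarithmic or logarithmic regret (Ma et al. 2025; Lyu 2026). With finitely many request types, constant regret is possible (Li and Zhang 2026). All of these methods keep state beyond the remaining budget. We attain $N^{1/3}$ with no such state, and prove that a smaller order requires it.

**Queues as multipliers.** In Lyapunov optimization, a queue settles near a multiple of the optimal multiplier. Huang and Neely (2011) reduce delay by storing this offset elsewhere. Berry and Gallager (2002) show that confining a queue to a range $\ell$ costs order $\ell^{-2}$ per step, even with known statistics. Both ideas have counterparts in our analysis.

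**Limited memory.** Inference with finitely many states goes back to Hellman and Cover (1970). A threshold at accuracy $N^{-1/3}$ also occurs in the streaming coin problem (Braverman, Garg, and Zamir 2021). Qiao and Zhang (2025) attain the optimal $k$-secretary ratio with $O(\log k)$ words. In our problem the agent has, besides its finite memory, a large register that is noisy and costly to change. We know of no earlier tight memory–regret tradeoff for OOBC.

**Tools.** Our upper bound builds on dual averaging (Nesterov 2009) and the stopping-time argument of Balseiro, Lu, and Mirrokni (2020). The exact lower bound uses the logarithmic Sobolev inequality and IMS localization from the theory of Schrödinger operators (Cycon et al. 1987). The limiting parabolic profile is known from related variational problems in interface growth (Kamenev, Meerson, and Sasorov 2016) and mean field games (Cardaliaguet, Munoz, and Porretta 2024). Our contribution is to show that it governs online allocation.

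## 3 Problem Formulation

An episode has $N$ steps and a budget $B=N\rho$, where $\rho\in(0,1)^M$ is fixed. At step $t$ the agent sees a context $c_t$ and chooses an action $x_t$. It pays $l(x_t,c_t)\in[-\bar l,\bar l]$ and consumes $g(x_t,c_t)\in[0,1]^M$. Some action consumes nothing, and we assume that all minima over actions are attained measurably. The problem is

$$\min\ \sum_{t=1}^N l(x_t,c_t)\quad\text{s.t.}\quad\sum_{t=1}^N g(x_t,c_t)\le B. \tag{1}$$

Each episode has a hidden type $\theta$, and its contexts are i.i.d. given $\theta$. The regret $\mathrm{Reg}$ is the expected total loss minus the expected offline optimum of (1).

Let $b_t$ be the budget remaining before step $t$. The *overspend* is

$$X_t=\sum_{j\le t}\big(g(x_j,c_j)-\rho\big)=(N-t)\rho-b_{t+1}.$$

Thus $b_t$ and $X_{t-1}$ carry the same information.

**Definition 1.** An *$S$-state policy* has a memory $s_t\in\{1,\dots,S\}$. At step $t$, it draws a feasible action $x_t$ and the next state $s_{t+1}$ from an arbitrary distribution determined by $(t,b_t,s_t,c_t)$. It is *$\Gamma$-Lipschitz* if $x_t$ is a deterministic function of these inputs that is $\Gamma$-Lipschitz in $b_t$.

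A policy may depend on $N$ and on the distribution of episodes, so it can be the result of unlimited training. Every LAAU model is a $1$-state policy. So is every end-to-end model with the same inputs.

Let $\rho_{\min}=\min_m\rho_m$, $\bar\lambda=4\bar l/\rho_{\min}$ and $\Lambda=[0,\bar\lambda]^M$. The dual function of a context distribution is

$$D(\lambda)=\lambda^\top\rho-\mathrm E\min_x\{l(x,c)+\lambda^\top g(x,c)\}.$$

**Definition 2.** A context distribution is *$\kappa_0$-regular* if some $\lambda^*\in\Lambda$ satisfies $D(\lambda)\ge D(\lambda^*)+\frac{\kappa_0}{2}\|\lambda-\lambda^*\|^2$ for all $\lambda\in\Lambda$.

The lower bounds use two examples. In both, $\lambda^*=\theta$. Both are $\kappa_0$-regular for a fixed $\kappa_0>0$, because $D$ is convex and is uniformly strongly convex near $\theta$.

**Example 1 (unit requests).** Let $x\in\{0,1\}^M$, $g=x$ and $l=-c^\top x$. All entries of $\rho$ equal one rational number, also written $\rho$, and $N\rho$ is an integer. The type is uniform on $[\theta_-,\theta_+]^M$, where $0<\theta_-<\theta_+<1$.

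Given the type, the entries of $c$ are independent, with densities $p_{\theta_1},\dots,p_{\theta_M}$ on $[0,1]$. For positive constants $\kappa,p_0,p_1$, the family of densities satisfies

$$\int_\theta^1p_\theta=\rho,\qquad p_\theta\ge p_0,\qquad|p_\theta(c)-\kappa|\le p_1|c-\theta|,\qquad\|p_\theta-p_{\theta'}\|_2\le p_1|\theta-\theta'|. \tag{2}$$

For $M=1$ this is the multisecretary problem. One such family has $\rho=\frac12$, $\kappa=1$ and $\theta\in[\frac38,\frac58]$. Its density is $3-4\theta$ on $[0,\frac14)$, $1$ on $[\frac14,\frac34]$, and $4\theta-1$ on $(\frac34,1]$.

**Example 2 (weighted fairness).** Let $M=1$, $\rho=\frac12$, $x\in[0,1]$, $g=x$ and $l=-c\log(1+x)$. This is the objective in the experiments of Yang and Ren, with the mandatory unit of each job set aside. The type is uniform on $[1,1.1]$. The weights are $c_t=\theta(1+\xi_t)$, where the $\xi_t$ are i.i.d. with density $4\cos^2(2\pi\xi)$ on $[\frac14,\frac34]$.

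## 4 Algorithm Unrolling with Limited Memory

### 4.1 Storing a Price in the Budget

We keep the optimization layer of LAAU,

$$x_t\in\arg\min_x\{l(x,c_t)+\lambda_t^\top g(x,c_t):\ g(x,c_t)\le b_t\}, \tag{3}$$

and design the rule that supplies $\lambda_t$. The following calculation is only motivation.

Suppose $\lambda_t=\mu+X_{t-1}/w_t$, for a center $\mu$ and a width $w_t$. To hold the price at $\lambda^*$, the agent must overspend by $w_t(\lambda^*-\mu)$. Building up this amount and repaying it costs about $\|\lambda^*-\mu\|^2\sum_t(w_t-w_{t-1})^2$. Random consumption also perturbs the price, at a cost of about $\sum_t1/w_t$. The two costs balance at $N^{1/3}$ when $w_t\approx\bar t^{\,2/3}$, where

$$\bar t=\min\{t,N+1-t\}.$$

### 4.2 Adding Memory

Memory lets the agent move $\mu$ toward $\lambda^*$, which makes a larger width affordable. Set

$$k=\lfloor\min\{S^{1/M},\sqrt N\}\rfloor,\qquad n=\lfloor k^{4/3}N^{1/3}\rfloor,\qquad A=\min\Big\{\frac{\kappa_0}{200},\frac{\rho_{\min}}{M\bar\lambda}\Big\}.$$

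Divide $\Lambda$ into $k^M$ equal cubes, and call their centers the grid.

**Algorithm 1: Online inference with $S$ states.** Start from any grid point $\mu_1$. For $t=1,\dots,N$:

1. Set $w_t=A\min\{\bar t,(k\bar t)^{2/3}\}$. Let $\lambda_t$ be the projection of $\mu_t+X_{t-1}/w_t$ onto $\Lambda$.
2. Choose $x_t$ by (3) and update the budget.
3. With probability $p_t=\frac{2}{t+1}\mathbf 1\{t\le n\}$, let $\mu_{t+1}$ be a grid point nearest to $\lambda_t$. Otherwise let $\mu_{t+1}=\mu_t$.

For $S=1$ the center never moves, and the rule is a clipped affine function of the budget.

### 4.3 The Cycloid Rule

Consider Example 1 with $M=1$. Put

$$\sigma^2=\rho(1-\rho),\qquad\Delta=\theta_+-\theta_-,\qquad K=\frac{\sigma^2\kappa\Delta}{S},\qquad a=\Big(\frac{3K}{16\pi^2}\Big)^{1/3}.$$

Define $w:[0,1]\to\mathbb R_+$ as a rescaled arch of a cycloid:

$$u=\frac{\varphi-\sin\varphi}{2\pi},\qquad w(u)=a(1-\cos\varphi),\qquad0\le\varphi\le2\pi. \tag{4}$$

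Direct calculation gives

$$w''=-\frac{3K}{4w^2},\qquad\int_0^1\frac{du}{w}=\frac1a,\qquad\int_0^1(w')^2du=4\pi^2a^2=\frac{3K}{4a}. \tag{5}$$

Split $[\theta_-,\theta_+]$ into $S$ equal cells. For a cell with midpoint $\mu$, let

$$F_0(y)=\mu+\frac{\Delta}{4S}(3y-y^3)\qquad\text{for }|y|\le1,$$

and extend $F_0$ continuously by constants. For a small $\eta>0$, let $F(y)$ be $F_0(y)+\eta y$ clipped to $[0,1]$. The *cycloid rule* is

$$\lambda_t=F(X_{t-1}/w_t),\qquad w_t=N^{2/3}\,w\big(t/(N+1)\big). \tag{6}$$

When $S>1$, a short initial phase chooses the cell and stores its index (Appendix C.1).

## 5 Performance Analysis

**Theorem 5.1 (Upper bound).** Algorithm 1 is an $S$-state policy. For all $S\ge1$ and $N\ge2$, and every $\kappa_0$-regular context distribution,

$$\mathrm{Reg}\le C\big(\log N+N^{1/3}S^{-2/(3M)}\big),$$

where $C$ depends only on $M,\rho,\bar l$ and $\kappa_0$.

**Theorem 5.2 (Lower bound).** There are constants $c_0>0$ and $N_0$, depending only on the example, such that the following hold for all $N\ge N_0$, $S\ge1$ and $\Gamma\ge0$.

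(a) In Example 1, every $S$-state policy has $\mathrm{Reg}\ge c_0\big(\log N+N^{1/3}S^{-2/(3M)}\big)$.

(b) In Example 2, every $\Gamma$-Lipschitz $S$-state policy has $\mathrm{Reg}\ge c_0\big(\log N+N^{1/3}((1+\Gamma)S)^{-2/3}\big)$.

**Remark 1.** Theorems 5.1 and 5.2(a) determine the minimax regret over regular distributions for every memory size. In particular, the number of bits necessary and sufficient for $O(\log N)$ regret is

$$\tfrac M2\log_2N-\tfrac{3M}2\log_2\log N+O(1).$$

**Remark 2.** By Theorem 5.1 with large $S$, the best online policy has regret $O(\log N)$ in both examples. In Example 1, the best unrolled model therefore trails it by $\Theta(N^{1/3})$, even with unlimited capacity and data.

In Example 2, a price model that is $\Gamma$-Lipschitz in the budget gives a $\max\{1,4\Gamma\}$-Lipschitz policy. Such a model needs $\Gamma=\Omega(\sqrt N/\log^{3/2}N)$ to reach logarithmic regret. The Lipschitz condition limits what a model can store in the low-order digits of a divisible budget. Algorithm 1 is $O(1)$-Lipschitz here, so part (b) is tight for every sufficiently large fixed $\Gamma$.

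**Theorem 5.3 (Exact regret and spending pattern).** Consider Example 1 with $M=1$, and fix $S$. As $N\to\infty$,

$$\inf_{S\text{-state policies}}\mathrm{Reg}=(C^*+o(1))\,N^{1/3},\qquad C^*=\frac{9K}{40\kappa a}=\frac3{10}\Big(\frac{9\pi^2\sigma^4\Delta^2}{4\kappa S^2}\Big)^{1/3}.$$

The cycloid rule attains this value when $\eta\to0$ sufficiently slowly.

Moreover, take any sequence of $S$-state policies that attains it, and draw $t$ uniformly from $\{1,\dots,N\}$. Then $(t/N,\ N^{-2/3}X_{t-1})$ converges in distribution to the law with density

$$\nu^*(u,y)=\frac{3}{4w(u)}\Big(1-\frac{y^2}{w(u)^2}\Big)_+. \tag{7}$$

**Remark 3.** The infimum includes randomized policies, non-monotone policies, and prices that depend on the current context. None of these improves the leading constant. The last assertion describes the outcome of ideal training: the model departs from even spending by order $N^{2/3}$, well beyond the $\sqrt N$ fluctuations of demand, and these departures fill the region between the curves $\pm N^{2/3}w(t/N)$.

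## 6 Conclusion

We have determined how well a policy can adapt within an episode when its state consists of the remaining budget and a finite memory. The budget alone gives regret of order $N^{1/3}$, and about $\frac12\log_2N$ further bits per resource give logarithmic regret. This supports adding a small hidden state to the unrolled architecture. The lower bounds are asymptotic and do not predict a large gap at very short horizons. The exact constant remains open for several resources and for general priors.

## References

- Balseiro, S.; Lu, H.; and Mirrokni, V. 2020. Dual mirror descent for online allocation problems. *ICML*.
- Berry, R.; and Gallager, R. 2002. Communication over fading channels with delay constraints. *IEEE Trans. Inf. Theory*.
- Braverman, M.; Garg, S.; and Zamir, O. 2021. Tight space complexity of the coin problem. *FOCS*.
- Bray, R. 2025. Logarithmic regret in multisecretary and online linear programs with continuous valuations. *Oper. Res.*
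- Cardaliaguet, P.; Munoz, S.; and Porretta, A. 2024. Free boundary regularity and support propagation in mean field games and optimal transport. *J. Math. Pures Appl.*
- Cycon, H.; Froese, R.; Kirsch, W.; and Simon, B. 1987. *Schrödinger Operators*. Springer.
- Gao, W.; Ge, D.; Sun, C.; Xue, C.; and Ye, Y. 2025. Beyond $O(\sqrt T)$ regret: Decoupling learning and decision-making in online linear programming. arXiv:2501.02761.
- Hellman, M.; and Cover, T. 1970. Learning with finite memory. *Ann. Math. Statist.*
- Huang, L.; and Neely, M. 2011. Delay reduction via Lagrange multipliers in stochastic network optimization. *IEEE Trans. Autom. Control*.
- Jacod, J.; and Shiryaev, A. 2003. *Limit Theorems for Stochastic Processes*, 2nd ed. Springer.
- Kamenev, A.; Meerson, B.; and Sasorov, P. 2016. Short-time height distribution in the one-dimensional Kardar–Parisi–Zhang equation: Starting from a parabola. *Phys. Rev. E*.
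- Li, M.; and Zhang, J. 2026. A first-order learning algorithm for online resource allocation with constant regret. arXiv:2609.05895.
- Li, X.; and Ye, Y. 2022. Online linear programming: Dual convergence, new algorithms, and regret bounds. *Oper. Res.*
- Lieb, E.; and Loss, M. 2001. *Analysis*, 2nd ed. AMS.
- Lyu, J. 2026. Resource-adaptive stochastic gradient descent for online linear programming without re-solving. arXiv:2609.28263.
- Ma, W.; Cao, Y.; Tsang, D.; and Xia, D. 2025. Optimal regularized online allocation by adaptive re-solving. *Oper. Res.*
- Nesterov, Y. 2009. Primal-dual subgradient methods for convex problems. *Math. Program.*
- Qiao, M.; and Zhang, W. 2025. Optimal $k$-secretary with logarithmic memory. arXiv:2502.09834.
- Yang, J.; and Ren, S. 2023. Learning-assisted algorithm unrolling for online optimization with budget constraints. *AAAI*. arXiv:2212.01689.

# Appendix

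**Notations.** Let $\mathcal F_t$ contain $\theta$ and everything that happens through step $t$, including $s_{t+1}$. Write $\mathrm E_t=\mathrm E[\,\cdot\mid\mathcal F_{t-1}]$. Put

$$\zeta_t=X_t-X_{t-1},\qquad m_t=\mathrm E_t\zeta_t,\qquad l_t=l(x_t,c_t),\qquad D^*=D(\lambda^*).$$

For either width schedule, let $w_0=0$ and $\delta_t=w_t-w_{t-1}$. Define the gap

$$\gamma_t=\mathrm E_t\Big[l_t+\lambda^{*\top}g(x_t,c_t)-\min_x\{l(x,c_t)+\lambda^{*\top}g(x,c_t)\}\Big]\ge0.$$

Weak duality gives

$$\mathrm{Reg}\le\mathrm{Reg}^+:=\mathrm E\sum_t(l_t+D^*)=\sum_t\mathrm E\gamma_t+\mathrm E[\lambda^{*\top}b_{N+1}]. \tag{8}$$

Let $\tau$ be the last step $t\le N$ at which every entry of $b_t$ is at least $1$. We may assume that $N$ is large, so $\tau\ge1$. The event $\{t\le\tau\}$ belongs to $\mathcal F_{t-1}$, and on it the constraint in (3) is vacuous. Constants $C$ may change between lines.

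## A Proof of Theorem 5.1

Put $R=(N/k^2)^{1/3}\ge1$, so that $n=\lfloor k^2R\rfloor$. The function $\min\{z,(kz)^{2/3}\}$ is $1$-Lipschitz. Its squared derivative has integral at most $k^2+\frac43k^2R$ over $[0,N]$. Hence

$$|\delta_t|\le A,\qquad p_tw_t\le2A,\qquad\sum_t\delta_t^2\le5A^2k^2R,\qquad\sum_t\frac1{w_t}\le C(\log N+R). \tag{9}$$

Let $v_t=\lambda_t-\lambda^*$ and $r_t=\mu_t-\lambda^*$. Let $\varepsilon=\sqrt M\bar\lambda/(2k)$ be the rounding radius. On $\{t\le\tau\}$,

$$\mathrm E_tl_t+D^*=D^*-D(\lambda_t)-\lambda_t^\top m_t\le-\tfrac{\kappa_0}2\|v_t\|^2-\lambda_t^\top m_t. \tag{10}$$

**Potential for the budget.** Define

$$\begin{aligned}\Phi(x,w,\mu)&=\max_{\lambda\in\Lambda}\Big\{\lambda^\top x-\tfrac w2\big(\|\lambda-\mu\|^2-\|\lambda^*-\mu\|^2\big)\Big\}\\&=\lambda^{*\top}x+\max_{v\in\Lambda-\lambda^*}\Big\{v^\top\big(x+w(\mu-\lambda^*)\big)-\tfrac w2\|v\|^2\Big\}.\end{aligned}$$

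At $(X_{t-1},w_t,\mu_t)$ the maximizer is $\lambda_t$. Using it as a candidate at width $w_{t-1}$ gives

$$\begin{aligned}\Phi(X_{t-1},w_t,\mu_t)-\Phi(X_{t-1},w_{t-1},\mu_t)&\le\delta_t\big(v_t^\top r_t-\tfrac12\|v_t\|^2\big)\\&\le\big(\tfrac{\kappa_0}8+\tfrac A2\big)\|v_t\|^2+\tfrac{2}{\kappa_0}\delta_t^2\|r_t\|^2.\end{aligned} \tag{11}$$

The maximum over $v$ is a $(1/w)$-smooth function of $x+w(\mu-\lambda^*)$, and its gradient is the maximizer. With $d=\mu_{t+1}-\mu_t$, this gives

$$\Phi(X_t,w_t,\mu_{t+1})-\Phi(X_{t-1},w_t,\mu_t)\le\lambda_t^\top\zeta_t+\frac M{w_t}+w_t\big(\|v_t\|\|d\|+\|d\|^2\big). \tag{12}$$

When the center is overwritten, $\|d\|\le\|v_t\|+\|r_t\|+\varepsilon$. The last term of (12) therefore has conditional mean at most $5p_tw_t(\|v_t\|^2+\|r_t\|^2+\varepsilon^2)$.

**Potential for the memory.** Step 3 of the algorithm gives

$$\mathrm E_t\|r_{t+1}\|^2\le(1-p_t)\|r_t\|^2+2p_t(\|v_t\|^2+\varepsilon^2). \tag{13}$$

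Let $h_t=2\delta_t^2/\kappa_0+5p_tw_t\le11A$. Set $\beta_t=11At$ for $t\le n$, and $\beta_t=\sum_{j=t}^Nh_j$ for $t>n$. By (9), $\beta_{n+1}\le11A(n+1)$. It follows that, for every $t$,

$$h_t+(1-p_t)\beta_{t+1}\le\beta_t,\qquad2p_t\beta_{t+1}\le44A\,\mathbf 1\{t\le n\}.$$

Let $\Omega_t=\Phi(X_t,w_t,\mu_{t+1})+\beta_{t+1}\|r_{t+1}\|^2$, so $\Omega_0\le C$. Add (10), (11), (12) and $\beta_{t+1}$ times (13), and subtract $\beta_t\|r_t\|^2$. The coefficient of $\|r_t\|^2$ is nonpositive. The coefficient of $\|v_t\|^2$ is at most $-\frac38\kappa_0+55A<0$. Thus, on $\{t\le\tau\}$,

$$\mathrm E_t[l_t+D^*+\Omega_t-\Omega_{t-1}]\le M/w_t+54A\varepsilon^2\mathbf 1\{t\le n\}.$$

Since $n\varepsilon^2\le CR$, summation gives

$$\mathrm E\Big[\sum_{t\le\tau}(l_t+D^*)+\Omega_\tau\Big]\le C(\log N+R). \tag{14}$$

**Steps after $\tau$.** Each contributes at most $2\bar l$ to (8), because $D^*\le D(0)\le\bar l$. For every $\lambda\in\Lambda$, the choice of $A$ gives

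$$\Omega_\tau\ge\lambda^\top X_\tau-\tfrac12w_\tau M\bar\lambda^2\ge\lambda^\top X_\tau-2\bar l(N+1-\tau).$$

If $\tau=N$, take $\lambda=0$. Otherwise some entry of $X_\tau$ exceeds $\rho_{\min}(N-\tau)-1$. Take $\lambda$ equal to $\bar\lambda$ in that entry and zero elsewhere. In both cases $\Omega_\tau\ge2\bar l(N-\tau)-C$.

The theorem follows from (8), (14) and $R\le C(1+N^{1/3}S^{-2/(3M)})$. ∎

## B Proof of Theorem 5.2

Constants in this section do not depend on $N$, $S$, $\Gamma$ or the policy. Let $x_t^*$ be the best action at price $\theta$ when the budget is ignored. In Example 1 its entries are independent Bernoulli$(\rho)$ variables. In Example 2 it equals $\xi_t$, and $\gamma_t$ is within constant factors of $\mathrm E_t(x_t-\xi_t)^2$. In both examples, the law of $x_t^*$ does not depend on $\theta$.

**Lemma B.1.** In both examples, $\mathrm{Reg}^+\le\mathrm{Reg}+C$.

*Proof.* In Example 1, treat each resource separately, and let $n(z)$ count the values above $z$. The offline reward is $\int_0^1\min\{B,n(z)\}dz$, while $ND^*=\theta B+\mathrm E\int_\theta^1n(z)dz$. Their expected difference is

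$$\int_0^\theta\mathrm E(B-n(z))_+dz+\int_\theta^1\mathrm E(n(z)-B)_+dz.$$

By Hoeffding's inequality, each integrand is at most $\sqrt N\exp(-2Np_0^2(z-\theta)^2)$. The integrals are therefore bounded.

In Example 2, let $\bar\xi$ be the sample mean. The offline actions $\xi_t-\bar\xi+\frac12$ lie in $[0,1]$ and use the budget exactly. Their expected total gap is at most $CN\,\mathrm E(\bar\xi-\frac12)^2\le C$. ∎

The next lemma is a standard Hellinger coupling (compare Jacod and Shiryaev 2003, Chapter V). Write $H^2(P,P')=1-\int\sqrt{dP\,dP'}$, and recall that total variation is at most $\sqrt{2H^2}$.

**Lemma B.2.** Let $Z,U_1,\dots,U_L$ be adapted to a filtration. Let $P_j$ be the conditional law of $U_j$ given the past, let $P$ be a fixed law, and put $h=\sum_j\mathrm EH^2(P_j,P)$. Replacing the $U_j$ by i.i.d. draws from $P$, independent of $Z$, changes the joint law by at most $3h^{1/3}$ in total variation.

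*Proof.* By convexity of $H^2$, passing to the natural filtration can only reduce $h$. Fix $\epsilon\in(0,1]$. Switch to independent draws from $P$ at the first $j$ with $\sum_{i\le j}H^2(P_i,P)>\epsilon$. This rule is predictable, and a switch occurs with probability at most $h/\epsilon$.

For the modified process, the sum of the squared distances is at most $\epsilon$ on every path. Backward induction, using $(1-x)(1-y)\ge1-x-y$, shows that its affinity with $P^{\otimes L}$ given $Z$ is at least $1-\epsilon$. The total distance is thus at most $h/\epsilon+\sqrt{2\epsilon}$. Take $\epsilon=h^{2/3}$. The cases $h=0$ and $h>1$ are trivial. ∎

**Lemma B.3.** The policies in Theorem 5.2 have the following properties.

(a) $\|m_t\|\le C\sqrt{\gamma_t}$.

(b) There are functions $\hat\theta_t(x,s)$, not depending on $\theta$, such that $\|\hat\theta_t(X_{t-1},s_t)-\theta\|\le C\sqrt{\gamma_t}$. In Example 2 they are $C\Gamma$-Lipschitz in $x\in\mathbb R$.

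(c) Let $1\le L<t$, and let $W_L$ be a sum of $L$ fresh independent copies of $x_1^*-\rho$. Put $X'=X_{t-1}$ in Example 1, and $X'=X_{t-1}-(x_{t-1}-\xi_{t-1})$ in Example 2. Then the laws of $(\theta,X')$ and $(\theta,X_{t-1-L}+W_L)$ differ in total variation by at most $C\big(\sum_{j=t-L}^{t-1}\mathrm E\gamma_j\big)^{1/3}$.

*Proof for Example 1.* The value densities are bounded above. A wrong decision on a value at distance more than $z$ from its threshold has gap at least $z$. Hence

$$\Pr(x_t\ne x_t^*\mid\mathcal F_{t-1})\le\inf_{z>0}(Cz+\gamma_t/z)\le C\sqrt{\gamma_t}.$$

This proves (a). Let $\bar x(c)$ be the policy's mean action on context $c$ at time $t$, overspend $x$ and state $s$. Define

$$\hat\theta_t(x,s)=\mathbf 1-\int_{[0,1]^M}\bar x(c)\,dc, \tag{15}$$

with an arbitrary value at unreachable $x$. The same formula applied to $x_t^*$ gives $\theta$. Since the context density is at least $p_0^M$, part (b) follows.

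The law of $x_t^*$ has full support on a finite set. Its squared Hellinger distance from the conditional law of $x_t$ is therefore at most a constant times the squared total variation, which is at most $C\gamma_t$. Lemma B.2 gives (c).

*Proof for Example 2.* Part (a) follows from Cauchy–Schwarz. For (b), average $(1+\bar x(c))/c$ over $c\in[1.5,1.6]$, project onto $[1/1.1,1]$, and take the reciprocal. Applied to $x_t^*=c/\theta-1$, this procedure gives $\theta$. The context density is bounded below on $[1.5,1.6]$ for every type, so the error is at most $C\sqrt{\gamma_t}$. The estimator is $C\Gamma$-Lipschitz and extends to $\mathbb R$ with the same constant.

For (c), delay each deviation by one step. Put $U_{t-L}=\xi_{t-L}$, and $U_j=\xi_j+(x_{j-1}-\xi_{j-1})$ for $t-L<j<t$. Then $X'=X_{t-1-L}+\sum_j(U_j-\frac12)$. The square root of the density of $\xi$ is Lipschitz with compact support, so a shift by $e$ has squared Hellinger distance at most $Ce^2$. Apply Lemma B.2. ∎

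**Proof of Theorem 5.2.** Put $G=1+\sum_t\mathrm E\gamma_t$ and $\varepsilon=\sqrt{G/N}$. By (8) and Lemma B.1, $G\le\mathrm{Reg}+C$. In Example 1, set $\Gamma=0$ in the formulas below.

*The logarithmic term.* In both examples, the context laws of types $\theta$ and $\theta'$ have squared Hellinger distance at most $C\|\theta-\theta'\|^2$. Two types separated by a small multiple of $t^{-1/2}$ therefore give histories before step $t$ within total variation $\frac12$. Le Cam's two-point bound, averaged over such pairs, shows that every estimator has mean squared error at least $1/(Ct)$. Lemma B.3(b) then gives $G\ge C^{-1}\log N$.

*The polynomial term.* Let $L=\lfloor c_1/\varepsilon^2\rfloor$ for a small constant $c_1\le\frac12$. If $L=0$, then $G>c_1N$ and we are done. Otherwise $c_1/(2\varepsilon^2)\le L\le N/2$. By averaging, some $t\in(L,N]$ satisfies

$$\mathrm E\gamma_t+\mathrm E\gamma_{t-1}+\frac1L\sum_{j=t-L}^{t-1}\mathrm E\gamma_j\le6\varepsilon^2.$$

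Choose $c_1$ so that the distance in Lemma B.3(c) is at most $\frac14$. Splitting the overspend into a martingale and its drift gives

$$\mathrm E\|X_{t-1}\|\le\sqrt{MN}+C\sum_j\mathrm E\sqrt{\gamma_j}\le CN\varepsilon. \tag{16}$$

By (16), Lemma B.3(b) and Markov's inequality, $(\theta,X')$ lies with probability at least $\frac12$ in the set

$$\mathcal E=\big\{(\theta,x):\ \|x\|\le CN\varepsilon,\ \ \min_s\|\hat\theta_t(x,s)-\theta\|\le C(1+\Gamma)\varepsilon\big\}.$$

Measure $\theta$ by Lebesgue measure. Measure $x$ by counting measure on its lattice in Example 1, and by Lebesgue measure in Example 2. Then $\mathcal E$ has measure at most $CS((1+\Gamma)N\varepsilon^2)^M$.

By the local limit theorem, $(\theta,X_{t-1-L}+W_L)$ has density at most $CL^{-M/2}\le C\varepsilon^M$. It lies in $\mathcal E$ with probability at least $\frac14$. Therefore

$$\tfrac14\le CS\big((1+\Gamma)N\varepsilon^3\big)^M.$$

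This gives $G=N\varepsilon^2\ge C^{-1}N^{1/3}S^{-2/(3M)}(1+\Gamma)^{-2/3}$. Average the two lower bounds on $G$. For large $N$, the logarithmic term absorbs the additive constant. ∎

## C Proof of Theorem 5.3

In this section $S$ is fixed, and constants may depend on it and on $\eta$. Since actions are binary,

$$\mathrm E_t\zeta_t^2=\sigma^2+(1-2\rho)m_t. \tag{17}$$

### C.1 Upper Bound

**Lemma C.1.** Fix $\eta>0$ and a cell. For $\theta\in[\theta_-,\theta_+]$, let $y^*=F^{-1}(\theta)$. Given $\theta$, rule (6) satisfies

$$\mathrm{Reg}^+\le\frac{(y^*)^2}{2\kappa}\sum_t\delta_t^2+\frac{\sigma^2F'(y^*)}4\sum_t\frac1{w_t}+C\log N,$$

where $C$ does not depend on $\theta$.

*Proof.* Near $u=0$, the function $w(u)$ is $u^{2/3}$ times a positive smooth function of $u^{1/3}$. It is also symmetric about $\frac12$. Hence

$$w_t\asymp\bar t^{\,2/3},\qquad|\delta_t|\le C\bar t^{-1/3},\qquad|\delta_{t+1}-\delta_t|\le C\bar t^{-4/3}.$$

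Let $v_t=\lambda_t-\theta$. On $\{t\le\tau\}$, condition (2) gives

$$|m_t+\kappa v_t|\le Cv_t^2,\qquad v_tm_t\le-p_0v_t^2,\qquad\gamma_t\le\tfrac\kappa2v_t^2+C|v_t|^3.$$

Let $h(v)=v/2+A_1v|v|$. For every sufficiently large constant $A_1$,

$$\gamma_t+h(v_t)m_t\le-|v_t|^3. \tag{18}$$

Below, $C_1$ may depend on $A_1$, while $C$ may not. Define

$$H(y)=\int_{y^*}^yh(F(z)-\theta)\,dz,\qquad\Psi(x,w)=wH(x/w),\qquad\Psi(0,0)=0.$$

Both functions are convex. We collect error terms in

$$\epsilon_t=\bar t^{-1/3}v_t^2+\bar t^{-2/3}|v_t|+\bar t^{-4/3}.$$

*One step.* Write $y=X_{t-1}/w_t$. Then

$$\partial_w\Psi(X_{t-1},w_t)=-y^*h(v_t)-\int_{y^*}^y(z-y^*)H''(z)\,dz.$$

Where $F$ is clipped, $H''=0$. Elsewhere $|z-y^*|\le|F(z)-\theta|/\eta$. The integral therefore has absolute value at most $C_1v_t^2$. Convexity in $w$ gives

$$\Psi(X_{t-1},w_t)-\Psi(X_{t-1},w_{t-1})\le\delta_t\,\partial_w\Psi(X_{t-1},w_t)\le\frac{y^*}{2\kappa}\delta_tm_t+C_1\epsilon_t.$$

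Since $F_0'$ is Lipschitz, $H''(z)\le\frac12F'(y^*)+C_1|F(z)-\theta|$ almost everywhere. Expand $\Psi$ in $x$, and use (17) and (18). On $\{t\le\tau\}$ this gives

$$\gamma_t+\mathrm E_t\Psi(X_t,w_t)-\Psi(X_{t-1},w_{t-1})\le\frac{y^*}{2\kappa}\delta_tm_t+\frac{\sigma^2F'(y^*)}{4w_t}-|v_t|^3+C_1\epsilon_t. \tag{19}$$

*The drift term.* Put $Z_t=X_t-y^*w_t$. Summation by parts gives

$$\sum_{t\le\tau}\delta_t\zeta_t=y^*\sum_{t\le\tau}\delta_t^2+\delta_\tau Z_\tau-\sum_{1\le t<\tau}(\delta_{t+1}-\delta_t)Z_t.$$

Either $\tau=N$ or the budget is exhausted at $\tau$. In both cases

$$(N-\tau)+b_{N+1}\le|X_\tau|/\rho,\qquad w_\tau\le C(1+|X_\tau|)^{2/3}. \tag{20}$$

If $\lambda_{t+1}$ is not clipped, then $|Z_t|\le C(\bar t^{\,2/3}|v_{t+1}|+1)$. If it is clipped, then $|v_{t+1}|\ge\min\{\theta_-,1-\theta_+\}$, and bounded increments give $|Z_t|\le C\bar t+|X_\tau|$. Consequently,

$$y^*\sum_{t\le\tau}\delta_t\zeta_t\le(y^*)^2\sum_t\delta_t^2+C\Big(1+|X_\tau|+\sum_{t\le\tau}\epsilon_t\Big). \tag{21}$$

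*The terminal term.* We have $H(y)\ge C^{-1}A_1|y|-C_1$. With (20), this gives $\Psi(X_\tau,w_\tau)\ge C^{-1}A_1|X_\tau|-C_1$. By (8) and (20),

$$\mathrm{Reg}^+\le\mathrm E\sum_{t\le\tau}\gamma_t+\mathrm E|X_\tau|/\rho.$$

Sum (19) up to $\tau$, take expectations and apply (21). For large $A_1$, the terminal potential absorbs all multiples of $|X_\tau|$. Young's inequality gives $C_1\epsilon_t-|v_t|^3=O(1/\bar t)$, and these terms sum to $O(\log N)$. ∎

**Choosing the cell.** Let $n_0\asymp\log N$ be a multiple of the denominator of $\rho$. Fix an integer $n_1\ge1/\min\{\rho,1-\rho\}$. Start in state $1$. For $j=1,\dots,S-1$, do the following.

1. Post the price $\theta_-+j\Delta/S$ for $n_0$ steps.
2. If the overspend is now positive, move to state $j+1$.
3. Over the next $n_1n_0$ steps, accept exactly enough requests to return the overspend to zero.

These operations use only the time, the budget and the state, and they cost $O(\log N)$. For almost every $\theta$, the final state identifies its cell with probability tending to one. Now run (6) on the remaining horizon. By Lemma C.1, even a wrong cell costs only $O(N^{1/3})$.

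**The constant.** We have $\sum_t\delta_t^2\le N^{1/3}\int(w')^2$ and $\sum_t1/w_t=(1+o(1))N^{1/3}\int1/w$. For $\theta$ uniform on its cell, $y=F_0^{-1}(\theta)$ has density $\frac34(1-y^2)$. Thus $\mathrm Ey^2=\frac15$ and $\mathrm EF_0'(y)=\frac{3\Delta}{5S}$.

Let $N\to\infty$ and then $\eta\to0$. By (5) and dominated convergence, the upper bound on $N^{-1/3}\mathrm{Reg}$ tends to

$$\frac1{10\kappa}\cdot\frac{3K}{4a}+\frac{3\sigma^2\Delta}{20Sa}=\frac{9K}{40\kappa a}=C^*.$$

A diagonal choice $\eta=\eta_N\to0$ proves the upper bound.

### C.2 Lower Bound and Uniqueness

Take any sequence of $S$-state policies with $N^{-1/3}\mathrm{Reg}\to R_\infty<\infty$. By (8), Lemma B.1, Lemma B.3(a) and (16),

$$\sum_t\mathrm E\gamma_t+\mathrm Eb_{N+1}=O(N^{1/3}),\qquad\sum_t\mathrm E|m_t|+\max_t\mathrm E|X_t|=O(N^{2/3}). \tag{22}$$

The laws of $(t/N,N^{-2/3}X_{t-1})$ are therefore tight. Pass to a subsequence along which they converge to a law $\nu$, whose first marginal is uniform. We show that $\nu$ has a density and that

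$$2\kappa R_\infty\ge2\kappa C^*+\tfrac K2\|\nu-\nu^*\|_2^2. \tag{23}$$

This proves both remaining assertions of the theorem.

**Step 1: The gap is locally quadratic.** With the estimator (15), put

$$d_t=\theta-\hat\theta_t(X_{t-1},s_t)=\int_0^1\big(\bar x(c)-\mathbf 1\{c>\theta\}\big)dc.$$

The drift $m_t$ is the same integral weighted by $p_\theta$. Also,

$$\gamma_t=\int_0^1|c-\theta|\,\big|\bar x(c)-\mathbf 1\{c>\theta\}\big|\,p_\theta(c)\,dc.$$

Condition (2) therefore gives $|m_t-\kappa d_t|\le C\gamma_t$. It also gives

$$|c-\theta|\,p_\theta(c)\ge(\kappa-C|d_t|)\min\{|c-\theta|,|d_t|\},$$

as one sees by separating the cases $|c-\theta|\le\kappa|d_t|/p_0$ and $|c-\theta|>\kappa|d_t|/p_0$.

The function $|\bar x-\mathbf 1\{c>\theta\}|$ is at most $1$, and has integral at least $|d_t|$ on one side of $\theta$. Hence $\gamma_t\ge\frac\kappa2d_t^2-C|d_t|^3$.

Put $z_t=\kappa d_t\mathbf 1\{\gamma_t\le N^{-1/6}\}$. Since $|d_t|+|m_t|\le C\sqrt{\gamma_t}$,

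$$z_t^2\le2\kappa(1+o(1))\gamma_t,\qquad|z_t-\kappa d_t|+|z_t-m_t|\le CN^{1/12}\gamma_t. \tag{24}$$

**Step 2: The cost of spreading the overspend.** Fix $\eta\in(0,\frac12)$ and let $\omega(u)=w(\eta+(1-2\eta)u)$. This function is smooth, positive and concave. Put

$$\beta=-\frac{\omega''}{\omega},\qquad\alpha_t=\frac{\omega'(t/N)}{N\omega(t/N)}.$$

Then $\alpha_t=O(1/N)$, the sequence $\alpha_t$ is decreasing, and

$$\alpha_{t-1}-\alpha_t-\alpha_t^2=N^{-2}\beta(t/N)+O(N^{-3}).$$

Let $[x]$ denote $x$ clipped to $[-N^{5/6},N^{5/6}]$. Define

$$\Upsilon(x)=2\int_0^x[z]\,dz\ge[x]^2,\qquad V_t(x)=\alpha_t[x],\qquad e_t=z_t-V_t(X_{t-1}).$$

Taylor's formula gives $\mathrm E\Upsilon(X_t)-\mathrm E\Upsilon(X_{t-1})=2\mathrm E(m_t[X_{t-1}])+O(1)$. Multiply by $\alpha_t$ and sum by parts:

$$2\sum_t\mathrm E\big(m_tV_t(X_{t-1})\big)=\alpha_N\mathrm E\Upsilon(X_N)+\sum_t(\alpha_{t-1}-\alpha_t)\mathrm E\Upsilon(X_{t-1})+O(1).$$

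The boundary term is $O(N^{-1/6}\mathrm Eb_{N+1})=O(N^{1/6})$. Since $|V_t|\le CN^{-1/6}$, replacing $m_t$ by $z_t$ changes the left side by $O(N^{1/4})$. Now use $z_t^2=e_t^2+2z_tV_t-V_t^2$ to obtain

$$\sum_t\mathrm Ez_t^2\ge\sum_t\mathrm Ee_t^2+N^{-2}\sum_t\beta(t/N)\,\mathrm E\big([X_{t-1}]^2\big)-o(N^{1/3}). \tag{25}$$

The next two steps give two different lower bounds on $\sum_t\mathrm Ee_t^2$.

**Step 3: The cost of confining the overspend.** Let $\Xi$ be an independent logistic random variable with scale $\ell=N^{1/4}$, and put $Y_t=X_t+\Xi$. Let $q_t$ be the density of $Y_t$ given $\theta$. Let $J_t=\int(q_t')^2/q_t$ be its Fisher information and $\mathrm{Ent}_t$ its differential entropy.

For $j\le3$, the $j$th derivative of the logistic density is bounded in absolute value by $C\ell^{-j}$ times the density. Since $|\zeta_t|\le1$, it follows that

$$|(\log q_t)^{(j)}|\le C\ell^{-j}\quad(j=1,2,3),\qquad|(\log q_t-\log q_{t-1})^{(j)}|\le C\ell^{-j-1}\quad(j=1,2).$$

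Condition on $\theta$ and put $\psi=\log q_{t-1}$. Gibbs' inequality, Taylor's formula and (17) give

$$\begin{aligned}\mathrm{Ent}_t-\mathrm{Ent}_{t-1}&\ge-\mathrm E\big[\log q_t(Y_t)-\log q_t(Y_{t-1})\big]\\&=-\mathrm E\big[m_t\psi'(Y_{t-1})+\tfrac{\sigma^2}2\psi''(Y_{t-1})\big]+O(\ell^{-3}+\ell^{-2}\mathrm E|m_t|).\end{aligned}$$

Integration by parts gives $-\mathrm E\psi''(Y_{t-1})=J_{t-1}$. Since $V_t$ is $O(1/N)$-Lipschitz, it also gives

$$\mathrm E\big[V_t(X_{t-1})\psi'(Y_{t-1})\big]=-\mathrm EV_t'(Y_{t-1})+O\big(\mathrm E|\Xi|/(N\ell)\big)=O(1/N).$$

Substitute $m_t=e_t+V_t(X_{t-1})+(m_t-z_t)$, and use $e_t\psi'\le e_t^2/\sigma^2+\sigma^2(\psi')^2/4$. Then sum over $t$ and average over $\theta$. The entropies telescope to $O(\log N)$. By (22) and (24), the errors sum to $O(N^{1/4})$. Thus

$$\sum_t\mathrm Ee_t^2\ge\frac{\sigma^4}4\sum_t\mathrm EJ_{t-1}-o(N^{1/3}). \tag{26}$$

**Step 4: The cost of confusing types.** Let $T=N^{-2/3}\log^2N$. On the lattice $\mathbb Z-(t-1)\rho$, define

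$$U_t(\theta,x)=\min\Big\{T,\ \min_s\big(\kappa\theta-\kappa\hat\theta_t(x,s)-V_t(x)\big)^2\Big\}.$$

Extend $U_t$ to real $x$ by rounding to the lattice. The map $z\mapsto\min\{T,z^2\}$ is $2\sqrt T$-Lipschitz, so (24) gives

$$U_t(\theta,X_{t-1})\le e_t^2+C\sqrt T\,N^{1/12}\gamma_t.$$

To replace $X_{t-1}$ by $Y_{t-1}$, apply Lemma B.3(c) with $L=\lceil N^{7/12}\rceil$. Shifting the centered binomial $W_L$ by an integer $j$ changes its law by at most $C|j|/\sqrt L$ in total variation. For $t>L$, therefore,

$$|\mathrm EU_t(\theta,Y_{t-1})-\mathrm EU_t(\theta,X_{t-1})|\le CT\Big[\Big(\sum_{j=t-L}^{t-1}\mathrm E\gamma_j\Big)^{1/3}+\frac\ell{\sqrt L}\Big].$$

For $t\le L$ the difference is at most $T$. By Jensen's inequality and (22), the differences sum to at most $CTN(N^{-1/36}+N^{-1/24})+TL=o(N^{1/3})$. Hence

$$\sum_t\mathrm Ee_t^2\ge\sum_t\mathrm EU_t(\theta,Y_{t-1})-o(N^{1/3}). \tag{27}$$

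**Step 5: The two costs cannot both be small.** Fix a nonnegative, Lipschitz, compactly supported function $Q$ on $[0,1]\times\mathbb R$. Put $Q_t(x)=N^{-2/3}Q(t/N,N^{-2/3}x)$. We claim that, uniformly in $t$,

$$\mathrm E\Big[\frac{\sigma^4}8J_{t-1}+\frac12U_t(\theta,Y_{t-1})\Big]\ge\mathrm EQ_t(X_{t-1})-\frac1{2K}\int Q_t^2-o(N^{-2/3}). \tag{28}$$

We use the logarithmic Sobolev inequality (Lieb and Loss 2001, Theorem 8.14): for $f\in H^1(\mathbb R)$ and $\varsigma>0$,

$$\frac{\varsigma^2}\pi\int(f')^2\ge\int f^2\log\frac{f^2}{\|f\|_2^2}+(1+\log\varsigma)\|f\|_2^2.$$

Let $\chi$ be the trapezoid of height one supported on $[-\frac12\sqrt N,\frac12\sqrt N]$, with two ramps of length $N^{1/3}$. Then $\|\chi\|_2^2=(1-o(1))\sqrt N$ and $\|\chi'\|_2^2=2N^{-1/3}$.

Fix $\theta$ and a point $z$ with $r:=Q_t(z)>0$. Take

$$f_z(x)=\sqrt{q_{t-1}(x)}\,\chi(x-z),\qquad\varsigma=\sigma^2\sqrt{\pi/r}.$$

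Because $\|f_z\|_2\le1$, the normalization inside the logarithm can be dropped. Add $\int f_z^2U_t/r$ to both sides. Then apply $p\log p+pv\ge-e^{-v-1}$ on the support of $f_z$, with $p=f_z^2$ and $v=U_t/r-1+\log\varsigma$. After multiplication by $r/2$, the result is

$$\frac{\sigma^4}2\int(f_z')^2+\frac12\int U_tf_z^2\ge r\|f_z\|_2^2-\frac{r^{3/2}}{2\sigma^2\sqrt\pi}\int_{|x-z|\le\sqrt N/2}e^{-U_t(\theta,x)/r}dx. \tag{29}$$

For fixed $x$, the $S$ numbers $\kappa\hat\theta_t(x,s)+V_t(x)$ do not depend on $\theta$. Gaussian integration therefore gives

$$\frac1\Delta\int_{\theta_-}^{\theta_+}e^{-U_t(\theta,x)/r}d\theta\le\frac{S\sqrt{\pi r}}{\kappa\Delta}+e^{-T/r}=(1+o(1))\frac{S\sqrt{\pi r}}{\kappa\Delta}.$$

The error is uniform because $T/r\ge C^{-1}\log^2N$. After averaging over $\theta$, the subtracted term in (29) is at most $(1+o(1))\sqrt N\,Q_t(z)^2/(2K)$. The resulting inequality holds trivially when $Q_t(z)=0$.

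Integrate over $z$ and divide by $\|\chi\|_2^2$. Since $\int\chi\chi'=0$,

$$\iint(f_z')^2dx\,dz=\tfrac14\|\chi\|_2^2J_{t-1}+\|\chi'\|_2^2.$$

The second term contributes $O(N^{-5/6})$. Also, $Q_t$ is $O(N^{-4/3})$-Lipschitz. Replacing $Q_t(z)$ by $Q_t(x)$, and then $Y_{t-1}$ by $X_{t-1}$, contributes a further $O(N^{-5/6})$. This proves (28).

**Step 6: The limiting problem.** Average (26) and (27), and apply (28). Insert the result into (25), use (24), and divide by $N^{1/3}$. Weak convergence and $\beta\ge0$ give

$$2\kappa R_\infty\ge\int\beta(u)y^2\,d\nu+\int Q\,d\nu-\frac1{2K}\iint Q^2\,du\,dy.$$

Scaling $Q$ shows that $\int Q\,d\nu\le C\|Q\|_2$ for every admissible $Q$. Hence $\nu$ has a square-integrable density. Let $Q\to K\nu$ in $L^2$, and then let $\eta\to0$. By (5) and Fatou's lemma,

$$2\kappa R_\infty\ge\int_0^1\!\!\int_{\mathbb R}\Big(\frac K2\nu^2+\frac{3Ky^2}{4w(u)^3}\,\nu\Big)dy\,du. \tag{30}$$

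For almost every $u$, the function $\nu(u,\cdot)$ is a probability density. By (7),

$$K\nu^*+\frac{3Ky^2}{4w^3}\ge\frac{3K}{4w},\qquad\int(\nu^*)^2dy=\frac3{5w}.$$

Write $\nu^2=(\nu-\nu^*)^2+2\nu\nu^*-(\nu^*)^2$. The inner integral in (30) is then at least

$$\frac K2\int(\nu-\nu^*)^2dy+\frac{3K}{4w}-\frac{3K}{10w}=\frac K2\int(\nu-\nu^*)^2dy+\frac{9K}{20w}.$$

Finally, (5) gives $\int_0^1\frac{9K}{20w}\,du=\frac{9K}{20a}=2\kappa C^*$. This proves (23) and completes the proof of Theorem 5.3. ∎
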